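\documentclass[12pt,draftcls,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Proj}{\mathcal{P}}
\newcommand{\Reg}{\operatorname{G-Regret}^F}

\begin{document}

\title{A Short Proof of the Forgetting-Factor Regret Bound for Online Zero-Sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu, Yan, Mei and Zhao recently bounded the tracking error and the forgetting-factor regret of projected gradient descent-ascent in time-varying zero-sum games. This paper gives a short, self-contained proof of their theorem, with the same assumptions, step-size range and sharp contraction factor. After the sign of its second component is reversed, the descent-ascent step is the gradient of a scalar function. Its Lipschitz constant is therefore controlled by a single inner product, which the assumptions bound directly. The contraction factor is the squared top eigenvalue of a $2\times2$ matrix, and the step-size condition is the positivity of a $2\times2$ determinant. The payoffs need not be twice differentiable or defined outside the strategy sets. The proof also removes the quadratic variation terms from the original bounds and extends to the zeroth-order algorithm.
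\end{abstract}

\begin{IEEEkeywords}
Online zero-sum games, gradient descent-ascent, forgetting-factor regret, equilibrium tracking, contraction.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{I}{n} an online zero-sum game, two players face a sequence of convex-concave payoffs $f_t(x,y)$, and the Nash equilibrium (NE) moves as the payoff changes. Algorithms for such games are commonly assessed by regrets that count all rounds equally \cite{cardoso,roy,zhang}. Liu, Yan, Mei and Zhao \cite{source} observed that these regrets can be small while the latest iterate is far from the latest NE. Building on \cite{liu}, they proposed to discount past saddle gaps geometrically.

Their main result, \cite[Theorem 1]{source}, bounds the tracking error and the discounted regret of projected gradient descent-ascent. The difficult part is to show that one step multiplies the squared distance to the NE by at most an explicit, sharp factor $\beta(\alpha)$, where $\alpha$ is the step size. We know of three earlier treatments of this one-step estimate.

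Zamani, Abbaszadehpeivasti and de Klerk \cite[Theorem 2.2]{zamani} obtained the same factor and step-size range for unconstrained games. Their proof is an algebraic certificate for a semidefinite program. It uses interpolation inequalities that hold on the whole space but can fail on a convex subset \cite{drori}.

Lee, Cho and Yun \cite[Theorem 3.1]{lee} proved a contraction estimate for twice differentiable, unconstrained games with suitably chosen step sizes. As we recall it, their appendix makes an averaged Jacobian symmetric by a change of sign and compares it with two $2\times2$ matrices. We have not rechecked that appendix, but we regard it as the closest precursor of our argument and claim no priority for these two devices.

The proof in \cite{source} is the only one of the three that covers the setting of the theorem. It first derives a refined gradient inequality by subdividing a segment and adding four Taylor estimates on each piece. It then represents the coupling between the players by two path integrals and proves a cancellation identity for them. Finally, it applies the refined inequality to four remainders and recombines the two players' estimates by the Cauchy--Schwarz inequality.

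Our proof treats both players at once through the function
\begin{align}
\psi_t(x,y)\triangleq\tfrac12\|x\|^2-\tfrac12\|y\|^2-\alpha f_t(x,y). \label{eq:psi}
\end{align}
Its gradient $\big(x-\alpha\nabla_xf_t,\,-(y+\alpha\nabla_yf_t)\big)$ is the descent-ascent step followed by a reflection, and a reflection preserves distances. To find the Lipschitz constant of a gradient, it suffices to bound $\langle\nabla\psi_t(z)-\nabla\psi_t(z'),z-z'\rangle$ from both sides. The assumptions give these bounds immediately.

This paper makes the following contributions.
\begin{itemize}
\item We prove \cite[Theorem 1]{source} in full from this one inner-product estimate. No certificate, block-matrix norm inequality or cancellation identity is needed. The one general fact about gradients that we use is proved in a paragraph.
\item We read both $\beta(\alpha)$ and the entire admissible step-size range from one $2\times2$ matrix, without case distinctions.
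\item We show that the squared NE variations in the original bounds can be omitted, and we deduce the zeroth-order result \cite[Theorem 3]{source} with a similar improvement.
\end{itemize}
The Frank--Wolfe result \cite[Theorem 2]{source} rests on a separate argument and is not considered here.

Section~\ref{sec:problem} sets up the problem. Sections~\ref{sec:first} and~\ref{sec:zeroth} state the first-order and zeroth-order bounds. Section~\ref{sec:example} gives an example with equality, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices; Appendices~\ref{app:lemmas} and~\ref{app:main} form the complete proof of the main theorem.

{\em Notation.} Norms and inner products are Euclidean, and $\B$ is the closed unit ball. The projection onto a closed convex set $\mathcal C$ is written $\Proj_{\mathcal C}$. We use the textbook fact that $\|\Proj_{\mathcal C}(u)-\Proj_{\mathcal C}(v)\|\le\|u-v\|$.

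\section{Problem Formulation}
\label{sec:problem}

Let $\X\subset\R^{n_x}$ and $\Y\subset\R^{n_y}$ be the strategy sets, and let $\Z\triangleq\X\times\Y$. In round $t=0,1,\ldots$, the players choose $z_t=(x_t,y_t)\in\Z$ and the payoff is $f_t:\Z\to\R$. An NE of round $t$ is a point $z_t^*=(x_t^*,y_t^*)\in\Z$ with
\begin{align}
f_t(x_t^*,y)\le f_t(x_t^*,y_t^*)\le f_t(x,y_t^*),\qquad\forall(x,y)\in\Z. \label{eq:ne}
\end{align}

\begin{definition}[Forgetting-factor game regret \cite{source}]
For a fixed $\rho\in(0,1)$,
\begin{align}
\Reg_T\triangleq\sum_{t=1}^T\rho^{T-t}\big(f_t(x_t,y_t^*)-f_t(x_t^*,y_t)\big). \label{eq:regret}
\end{align}
\end{definition}

Every summand is nonnegative by \eqref{eq:ne}. We work under the four assumptions of \cite{source}, each required for all $t\ge0$, $x,x'\in\X$ and $y,y'\in\Y$.

\begin{assumption}\label{ass:set}
$\X$ and $\Y$ are nonempty compact convex sets, and $f_t$ is a continuous convex-concave function.
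\end{assumption}

\begin{assumption}\label{ass:strong}
$f_t(\cdot,y)$ is $\mu_x$-strongly convex and $f_t(x,\cdot)$ is $\mu_y$-strongly concave, where $\mu_x,\mu_y>0$.
\end{assumption}

\begin{assumption}\label{ass:smooth}
$f_t$ is differentiable and, for constants $L_x\ge\mu_x$ and $L_y\ge\mu_y$,
\begin{align*}
\|\nabla_xf_t(x,y)-\nabla_xf_t(x',y)\|&\le L_x\|x-x'\|,\\
\|\nabla_yf_t(x,y)-\nabla_yf_t(x,y')\|&\le L_y\|y-y'\|.
\end{align*}
\end{assumption}

\begin{assumption}\label{ass:cross}
For constants $L_{xy},L_{yx}>0$,
\begin{align*}
\|\nabla_xf_t(x,y)-\nabla_xf_t(x,y')\|&\le L_{xy}\|y-y'\|,\\
\|\nabla_yf_t(x,y)-\nabla_yf_t(x',y)\|&\le L_{yx}\|x-x'\|.
\end{align*}
\end{assumption}

Let $D_\X$ and $D_\Y$ be the diameters of the strategy sets. The tracking error and, for $t\ge1$, the NE variations are
\begin{align*}
E_t\triangleq\|x_t-x_t^*\|^2+\|y_t-y_t^*\|^2,\qquad
V_t^x\triangleq\|x_t^*-x_{t-1}^*\|,\qquad
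V_t^y\triangleq\|y_t^*-y_{t-1}^*\|.
\end{align*}

The norm of a symmetric matrix is determined by its quadratic form. We need the corresponding statement for gradients.

\begin{lemma}\label{lem:grad}
Let $\psi$ be continuously differentiable on a convex set $\Z$ with nonempty interior. If
\begin{align}
|\langle\nabla\psi(z)-\nabla\psi(z'),z-z'\rangle|\le q\|z-z'\|^2,\qquad\forall z,z'\in\Z, \label{eq:twosided}
\end{align}
then $\nabla\psi$ is $q$-Lipschitz on $\Z$.
\end{lemma}
\noindent{\it Proof:} See Appendix~\ref{app:lemmas}.

\begin{remark}
Lemma~\ref{lem:grad} is known. It is a form of the Baillon--Haddad theorem on convex sets \cite{bauschke,perez}, stated for open sets in \cite[Lemma 2.1]{wachsmuth}, and it also underlies \cite[Lemma 2]{source}. The proofs in \cite{wachsmuth,source} combine four Taylor estimates with a subdivision. In finite dimensions, standard mollification gives the shorter proof included here.
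\end{remark}

\section{First-Order Online Algorithm}
\label{sec:first}

Given $z_0\in\Z$ and $\alpha>0$, projected online gradient descent-ascent computes
\begin{align}
x_{t+1}=\Proj_\X\big(x_t-\alpha\nabla_xf_t(z_t)\big),\qquad
y_{t+1}=\Proj_\Y\big(y_t+\alpha\nabla_yf_t(z_t)\big). \label{eq:gda}
\end{align}
Equivalently, $z_{t+1}=\Proj_\Z(G_t(z_t))$, where
\begin{align*}
G_t(z)\triangleq\big(x-\alpha\nabla_xf_t(z),\;y+\alpha\nabla_yf_t(z)\big),\qquad z=(x,y).
\end{align*}

Put $\mu\triangleq\min\{\mu_x,\mu_y\}$, $L\triangleq\max\{L_x,L_y\}$, $L_\times\triangleq\max\{L_{xy},L_{yx}\}$, and
\begin{align}
M\triangleq\begin{pmatrix}1-\alpha\mu&\alpha L_\times\\ \alpha L_\times&\alpha L-1\end{pmatrix}. \label{eq:M}
\end{align}
The larger eigenvalue of $M$ is
\begin{align*}
q\triangleq\tfrac12\Big(\alpha(L-\mu)+\sqrt{(\alpha L+\alpha\mu-2)^2+4\alpha^2L_\times^2}\Big)>0.
\end{align*}
Its square is exactly the factor used in \cite{source,zamani}:
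\begin{align}
\beta=\beta(\alpha)\triangleq q^2
&=1-(L+\mu)\alpha+\tfrac12(L^2+\mu^2+2L_\times^2)\alpha^2\nonumber\\
&\quad+\tfrac12(L-\mu)\alpha\sqrt{(\alpha L+\alpha\mu-2)^2+4\alpha^2L_\times^2}. \label{eq:beta}
\end{align}
Thus $\beta<1$ if and only if $I-M$ is positive definite. The first entry of $I-M$ is $\alpha\mu>0$, and its determinant is $\alpha\big(2\mu-\alpha(\mu L+L_\times^2)\big)$. Hence $\beta<1$ precisely when
\begin{align}
0<\alpha<\frac{2\mu}{\mu L+L_\times^2}. \label{eq:range}
\end{align}

\begin{lemma}\label{lem:contract}
If Assumptions~\ref{ass:set}--\ref{ass:cross} hold and $\Z$ has nonempty interior, then every $G_t$ is $q$-Lipschitz on $\Z$.
\end{lemma}
\noindent{\it Proof:} See Appendix~\ref{app:lemmas}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:set}--\ref{ass:cross} hold, let every $z_t^*$ be an interior point of $\Z$, and let $\alpha$ satisfy \eqref{eq:range}. Put $W_i\triangleq2D_\X V_i^x+2D_\Y V_i^y$. Then the iterates \eqref{eq:gda} satisfy, for all $t\ge0$ and $T\ge1$,
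\begin{align}
E_t&\le\beta^tE_0+\sum_{i=1}^t\beta^{t-i}W_i, \label{eq:track}\\
\Reg_T&\le\frac L2\sum_{t=1}^T\rho^{T-t}\beta^tE_0
+\frac L2\sum_{i=1}^T\sum_{t=i}^T\rho^{T-t}\beta^{t-i}W_i. \label{eq:regbound}
\end{align}
Moreover, $\Reg_T\to0$ whenever $V_t^x\to0$ and $V_t^y\to0$.
\end{theorem}
\noindent{\it Proof:} See Appendix~\ref{app:main}.

Theorem 1 of \cite{source} is the same statement with the larger quantity $W_i+(V_i^x)^2+(V_i^y)^2$ in place of $W_i$, so it follows at once.

\begin{remark}
By the first-order optimality conditions for \eqref{eq:ne}, the equilibria of $f_t$ are the fixed points of $\Proj_\Z\circ G_t$. If $\Z$ has nonempty interior, Lemma~\ref{lem:contract} and Banach's fixed-point theorem therefore give existence and uniqueness of the NE. The proof of \eqref{eq:track} needs only this fixed-point property of $z_t^*$, so \eqref{eq:track} also holds for equilibria on the boundary of such a set $\Z$.
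\end{remark}

\section{Zeroth-Order Online Algorithm}
\label{sec:zeroth}

When only payoff values are observed, \cite{source} uses central differences and adds one assumption.

\begin{assumption}\label{ass:zeroth}
For some $\bar\delta_x,\bar\delta_y>0$, every $f_t$ can be evaluated on $(\X+\bar\delta_x\B)\times(\Y+\bar\delta_y\B)$ and satisfies Assumption~\ref{ass:smooth} there.
\end{assumption}

Given tolerances $c_t>0$, let $\delta_t\triangleq\min\{c_t/(n_xL_x),\,c_t/(n_yL_y),\,\bar\delta_x,\,\bar\delta_y\}$. With $e_k$ the $k$-th coordinate vector of $\R^{n_x+n_y}$, define $h_t=(h_t^x,h_t^y)$ by
\begin{align*}
h_t[k]\triangleq\frac{f_t(z_t+\delta_te_k)-f_t(z_t-\delta_te_k)}{2\delta_t}.
\end{align*}
The update becomes
\begin{align}
x_{t+1}=\Proj_\X(x_t-\alpha h_t^x),\qquad y_{t+1}=\Proj_\Y(y_t+\alpha h_t^y). \label{eq:zo}
\end{align}

\begin{theorem}\label{thm:zero}
Under the hypotheses of Theorem~\ref{thm:main} and Assumption~\ref{ass:zeroth}, the iterates \eqref{eq:zo} satisfy \eqref{eq:track} and \eqref{eq:regbound} with $W_i$ replaced by
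\begin{align*}
\widetilde W_i\triangleq2D_\X(\alpha c_{i-1}+V_i^x)+2D_\Y(\alpha c_{i-1}+V_i^y).
\end{align*}
Moreover, $\Reg_T\to0$ whenever $c_t$, $V_t^x$ and $V_t^y$ tend to zero.
\end{theorem}
\noindent{\it Proof:} See Appendix~\ref{app:zero}.

Adding $2\alpha^2c_{i-1}^2+(V_i^x)^2+(V_i^y)^2$ to $\widetilde W_i$ recovers \cite[Theorem 3]{source}.

\section{An Example With Equality}
\label{sec:example}

The factor $\beta$ is known to be exact for one step \cite[Proposition 2.4]{zamani}. The matrix $M$ shows why. Take $\X=\Y=[-1,1]$ and
\begin{align*}
f_t(x,y)=\frac\mu2x^2-L_\times xy-\frac L2y^2,
\end{align*}
whose NE is the origin. Here $\nabla\psi_t(z)=Mz$. Let $\alpha$ satisfy \eqref{eq:range}, and start \eqref{eq:gda} at a unit eigenvector $z_0$ of $M$ for the eigenvalue $q$. Then $\|G_0(z_0)\|=q<1$, so the projection is inactive and $E_1=\beta E_0$.

\section{Conclusion}
\label{sec:conclusion}

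Up to a reflection, a descent-ascent step is the gradient of \eqref{eq:psi}. This reduces the sharp contraction estimate on a convex strategy set to a quadratic form in two real variables. The tracking and regret bounds of \cite{source} for the projected first-order and zeroth-order algorithms then follow from a scalar recursion.

\appendices

\section{Proofs of Lemmas~\ref{lem:grad} and~\ref{lem:contract}}
\label{app:lemmas}

{\it Proof of Lemma~\ref{lem:grad}:}
The interior of $\Z$ is convex and dense in $\Z$, and $\nabla\psi$ is continuous, so it suffices to consider interior points $z,z'$. Let $k_\varepsilon$ be a smooth probability density supported in $\varepsilon\B$. For small $\varepsilon$, the convolution $\psi_\varepsilon\triangleq\psi*k_\varepsilon$ is defined and smooth on a neighborhood of the segment $[z,z']$. Its gradient $(\nabla\psi)*k_\varepsilon$ is an average of translates of $\nabla\psi$, so it satisfies \eqref{eq:twosided} there. Apply this to the points $p+sv$ and $p$, divide by $s^2$, and let $s\to0$:
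\begin{align*}
|\langle\nabla^2\psi_\varepsilon(p)v,v\rangle|\le q\|v\|^2\qquad\text{for all $p\in[z,z']$ and all $v$}.
\end{align*}
The Hessian is symmetric, so its operator norm is at most $q$. Integration along the segment gives $\|\nabla\psi_\varepsilon(z)-\nabla\psi_\varepsilon(z')\|\le q\|z-z'\|$. Now let $\varepsilon\to0$ and use the continuity of $\nabla\psi$. \hfill$\blacksquare$

\medskip
{\it Proof of Lemma~\ref{lem:contract}:}
We omit the index $t$. Take $z=(x,y)$ and $z'=(x',y')$ in $\Z$, and put $a\triangleq\|x-x'\|$ and $b\triangleq\|y-y'\|$. Split each gradient difference at the point $(x',y)$. Assumptions~\ref{ass:strong} and~\ref{ass:smooth} bound the part in which the player's own variable changes, and Assumption~\ref{ass:cross} bounds the other part:
\begin{align*}
\mu a^2-L_\times ab&\le\phantom{-}\langle\nabla_xf(z)-\nabla_xf(z'),x-x'\rangle\le La^2+L_\times ab,\\
\mu b^2-L_\times ab&\le-\langle\nabla_yf(z)-\nabla_yf(z'),y-y'\rangle\le Lb^2+L_\times ab.
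\end{align*}
For $\psi$ as in \eqref{eq:psi}, the quantity
\begin{align*}
Q\triangleq\langle\nabla\psi(z)-\nabla\psi(z'),z-z'\rangle
=a^2-b^2-\alpha\langle\nabla f(z)-\nabla f(z'),z-z'\rangle
\end{align*}
therefore satisfies
\begin{align*}
Q&\le(1-\alpha\mu)a^2+2\alpha L_\times ab+(\alpha L-1)b^2,\\
-Q&\le(1-\alpha\mu)b^2+2\alpha L_\times ab+(\alpha L-1)a^2.
\end{align*}
The right-hand sides are the quadratic form of $M$ at $(a,b)$ and at $(b,a)$. Hence $|Q|\le q(a^2+b^2)=q\|z-z'\|^2$. Since $\nabla\psi$ is continuous by Assumptions~\ref{ass:smooth} and~\ref{ass:cross}, Lemma~\ref{lem:grad} shows that it is $q$-Lipschitz. So is $G$, which differs from $\nabla\psi$ only in the sign of the $y$-component. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

An interior NE has $\nabla f_t(z_t^*)=0$, so $z_t^*=\Proj_\Z(G_t(z_t^*))$. Lemma~\ref{lem:contract} and the nonexpansiveness of $\Proj_\Z$ give
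\begin{align}
\|\Proj_\Z(G_t(z_t))-z_t^*\|^2\le\beta E_t. \label{eq:onestep}
\end{align}
For $u,v,u',v'\in\X$, factoring a difference of squares gives
\begin{align}
\|u-v\|^2-\|u'-v'\|^2\le2D_\X\big(\|u-u'\|+\|v-v'\|\big), \label{eq:shift}
\end{align}
and the same holds in $\Y$ with $D_\Y$. Take $u=u'=x_{t+1}$, $v=x_{t+1}^*$, $v'=x_t^*$, do likewise in $\Y$, and add. By \eqref{eq:onestep},
\begin{align}
E_{t+1}\le\|z_{t+1}-z_t^*\|^2+W_{t+1}\le\beta E_t+W_{t+1}. \label{eq:rec}
\end{align}
Induction yields \eqref{eq:track}.

The functions $f_t(\cdot,y_t^*)$ and $-f_t(x_t^*,\cdot)$ have $L$-Lipschitz gradients that vanish at $x_t^*$ and $y_t^*$, respectively. Integrating these gradients along $[x_t^*,x_t]$ and $[y_t^*,y_t]$ and adding, we get
\begin{align}
f_t(x_t,y_t^*)-f_t(x_t^*,y_t)\le\frac L2E_t. \label{eq:gap}
\end{align}
Substituting \eqref{eq:gap} and \eqref{eq:track} into \eqref{eq:regret} and exchanging the sums proves \eqref{eq:regbound}.

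Finally, suppose $V_t^x,V_t^y\to0$. The sequence $E_t$ is bounded by compactness, and \eqref{eq:rec} gives $\limsup E_t\le\beta\limsup E_t$. Since $\beta<1$, we have $E_t\to0$. By \eqref{eq:gap}, the nonnegative sequence $\Reg_T$ is also bounded and satisfies $\Reg_T\le\rho\,\Reg_{T-1}+\frac L2E_T$. The same argument gives $\Reg_T\to0$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:zero}}
\label{app:zero}

By the mean value theorem, $h_t[k]$ is the $k$-th partial derivative of $f_t$ at $z_t+\theta_ke_k$ for some $|\theta_k|<\delta_t$. Assumption~\ref{ass:zeroth} then gives $\|h_t^x-\nabla_xf_t(z_t)\|\le\sqrt{n_x}L_x\delta_t\le c_t$, and similarly $\|h_t^y-\nabla_yf_t(z_t)\|\le c_t$. Consequently, the exact step $(\bar x,\bar y)\triangleq\Proj_\Z(G_t(z_t))$ satisfies
\begin{align*}
\|x_{t+1}-\bar x\|\le\alpha c_t,\qquad\|y_{t+1}-\bar y\|\le\alpha c_t.
\end{align*}
Apply \eqref{eq:shift} with $(u,v,u',v')=(x_{t+1},x_{t+1}^*,\bar x,x_t^*)$, and likewise in $\Y$. Together with \eqref{eq:onestep}, this gives $E_{t+1}\le\beta E_t+\widetilde W_{t+1}$. The part of Appendix~\ref{app:main} after \eqref{eq:rec} now applies with $\widetilde W$ in place of $W$. \hfill$\blacksquare$

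\end{document}
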